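# Sharp Tensor-Train ranks for Laplace volume integral operators on uniform grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Quantized Tensor Train (QTT) ranks needed to approximate the Laplace volume potential on a cube in $\mathbb R^D$, $D\ge2$, discretized on a uniform grid in Morton order. Let $\varepsilon$ be the accuracy, measured entrywise or in the spectral norm, and put $L=\log(1/\varepsilon)$. On grids with at least $4L^2$ points per side, the least possible maximal rank is
$$
(1+o(1))\,\frac{2}{(D-1)!}\left(\frac{D}{D-1}\cdot\frac{L}{\log L}\right)^{D-1}\qquad(\varepsilon\to0).
$$
In three dimensions this is asymptotic to $\frac94(L/\log L)^2$. The theorem of Corona, Rahimian and Zorin gives $O(L^4)$, and their conjectured improvement gives $O(L^2)$.

The entrywise upper bound extends, with the order of the equation in place of the factor 2, to asymptotically smooth translation-invariant kernels that solve a constant-coefficient PDE. Without a PDE we obtain $(1+o(1))(L/\log L)^D/D!$, which is sharp for generic Riesz kernels. We also prove grid-independent rank bounds for Laplace layer potentials on a single analytic surface patch.

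## 1. Introduction

We ask how far the QTT format can compress the matrix $\mathsf A$ obtained by discretizing
$$
a\sigma(x)+\int_\Omega K(x,y)\sigma(y)\,dy=f(x),\qquad x\in\Omega=[0,1]^D,
$$
on a uniform grid of $N$ points. The QTT ranks of $\mathsf A$ determine both its storage and the cost of applying it.

Corona, Rahimian and Zorin [1, Section 3.2] treated translation-invariant kernels whose far-field blocks have numerical rank at most $k_\varepsilon$, as in the fast multipole method (FMM) [2]. Their main theorem states the rank bound $k_\varepsilon^2+2D-1$, with storage $O(k_\varepsilon^4\log N)$. On the basis of experiments, they suggested that the dependence on $k_\varepsilon$ should be linear in every dimension.

For the Laplace kernel, multipole expansions have order $L^{D-1}$ terms. We show that the QTT ranks are asymptotically smaller than this, and we find their leading constant.

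### 1.1 Contributions and outline

After the background in Section 2, we prove the following.

- **A linear bound from FMM-compressibility alone.** The unfolding at each tree level has numerical rank at most $2^Dk_\varepsilon+5^D$ (Proposition 1).
- **Bounds below the multipole rank.** For asymptotically smooth translation-invariant kernels, we construct one QTT approximation that is accurate in every entry and has ranks $O((L/\log L)^D)$ for all $N$. If $D\ge2$ and the kernel solves a constant-coefficient PDE, the exponent drops to $D-1$ (Theorem 2).
- **Matching lower bounds.** On grids with at least $4L^2$ points per side, these bounds are attained, constants included, by the Laplace kernel and by generic Riesz kernels (Theorem 6). This is the main result.
- **Curved surfaces.** For non-translation invariant kernels satisfying an analyticity condition, the ranks are $O((L/\log L)^{2D})$ for all $N$ (Theorem 5). For a single analytic patch, this confirms the behavior conjectured in [1, Section 3.3].

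For the three-dimensional Laplace kernel, the comparison is as follows. The storage in the last row is for entrywise accuracy and $\log N/\log L\to\infty$.

| | Maximal rank | Storage |
|---|---|---|
| Theorem of [1] | $O(L^4)$ | $O(L^8\log N)$ |
| Conjectured in [1] | $O(L^2)$ | $O(L^4\log N)$ |
| Optimal value (Theorem 6) | $\sim\frac94(L/\log L)^2$ | $\sim\frac{81}{4}(L/\log L)^4\log_2N$ |

### 1.2 Scope and limitations

We consider uniform grids in Morton order, with the punctured trapezoidal rule. The results concern the best approximation of $\mathsf A$. They do not address $\mathsf A^{-1}$ or the output of any particular compression algorithm.

The relative error terms in our asymptotics decay slowly, so the leading terms are not numerical predictions at moderate accuracy. Sharpness is proved only for the Laplace and Riesz kernels.

### 1.3 Related work

**Toeplitz matrices.** Kazeev, Khoromskij and Tyrtyshnikov [3] bound the QTT ranks of a multilevel Toeplitz matrix by twice those of its generator, in the serial bit ordering. For the interleaved ordering used here, Loo, Alben and Veerapaneni [4] recently proved the bound $(5^D-1)r+1$, where $r$ bounds the ranks of the reflected generators. Proposition 1 is an elementary argument of the same kind. Such transfer results do not determine the ranks of a given kernel.

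**Ranks of functions.** Polylogarithmic upper bounds for functions with point singularities appear in [5, 6]. Lindsey [7] showed that an analytic function of one variable has rank about $L/m$ at depth $m$. He also balanced depth-dependent bounds against the trivial bound $2^m$. Our gain of $\log L$ comes from a similar balance, applied to the number of distinct near-field blocks. We know of no earlier matching lower bound for these integral operators.

**Tools.** Our block partition is that of $\mathcal H$-matrices [8], with a separation parameter that grows with $L$. The use of a PDE to shorten Taylor expansions is developed in [9]. The lower bound uses Parseval's identity for a randomly shifted lattice, which goes back to Kendall [10], and averaging over dilations, a standard device in discrepancy theory [11].

## 2. Background: the QTT decomposition of a kernel matrix

### 2.1 Nomenclature

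Throughout, $\varepsilon$ is sufficiently small, and
$$
L=\log\frac1\varepsilon,\qquad \Lambda=\frac{L}{\log L},\qquad \eta=\frac{\log\log L}{\log L}.
$$
Constants $C$ and $c$ may change from line to line. They depend only on $D$, the kernel and its PDE. We write $|\cdot|$ for the Euclidean norm, $|\alpha|$ for the order of a multi-index, and $\|\cdot\|_2$ for the spectral norm.

The grid points are $x_i=hi$, with $h=2^{-t}$ and $i\in\{0,\dots,2^t-1\}^D$. Thus $N=2^d$ with $d=Dt$. The matrix is
$$
\mathsf A_{ij}=h^DK(x_i,x_j)\quad(i\ne j),\qquad \mathsf A_{ii}=a.
$$
In the translation-invariant case we write $K(x,y)=K(x-y)$.

### 2.2 Blocks and ranks

List the $d$ bits of $i$ from least to most significant, cycling through the coordinates. The $k$th bits of $i$ and $j$ form the $k$th mode, of size 4, of a tensorized matrix $\mathsf X$.

Fixing all modes after the $k$th selects a submatrix, which we call a *$k$-block*. The vectorized $k$-blocks are the columns of the $k$th unfolding matrix. Its rank is therefore
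$$
r_k(\mathsf X)=\dim\operatorname{span}\{k\text{-blocks of }\mathsf X\}.
$$
The matrix $\mathsf X$ has an exact QTT representation with these ranks, and none with smaller ones [12]. Its cores hold $\sum_k4r_{k-1}r_k$ numbers.

For a level $0\le\ell\le t$, put
$$
n=2^\ell,\qquad H=nh,\qquad M=1/H.
$$
The $D\ell$-blocks, or *level-$\ell$ blocks*, are
$$
\mathsf X_{IJ}=[\mathsf X_{nI+i',\,nJ+j'}]_{i',j'},\qquad I,J\in\{0,\dots,M-1\}^D,\quad i',j'\in\{0,\dots,n-1\}^D.
$$
If $D(\ell-1)\le k\le D\ell$, each level-$\ell$ block splits into at most $4^D$ $k$-blocks.

### 2.3 Kernels and accuracy

**Definition.** A kernel $K(z)$, smooth on $0<|z|_\infty<2$, is *asymptotically smooth of order $s\ge0$* if there are constants $C_0,\gamma$ such that
$$
|\partial_{e_1}\cdots\partial_{e_g}K(z)|\le C_0\,g!\,\gamma^g|z|^{-s-g}\tag{1}
$$
for all $g\ge1$ and all unit vectors $e_1,\dots,e_g$.

The *Laplace kernel* is a nonzero multiple of $|z|^{2-D}$, or of $\log|z|$ when $D=2$. It has $s=D-2$. The *Riesz kernel* is $|z|^{-s}$. Both satisfy (1) on all of $\mathbb R^D\setminus\{0\}$. The three-dimensional Yukawa and Helmholtz kernels, at a fixed wave number, are asymptotically smooth with $s=1$.

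We use two notions of accuracy for an approximation $\tilde{\mathsf A}$:
$$
|\mathsf A_{ij}-\tilde{\mathsf A}_{ij}|\le\varepsilon h^D|x_i-x_j|^{-s}\quad(i\ne j),\qquad \tilde{\mathsf A}_{ii}=\mathsf A_{ii},\tag{E}
$$
$$
\|\mathsf A-\tilde{\mathsf A}\|_2\le\varepsilon.\tag{S}
$$
For $K=|z|^{-s}$, condition (E) means relative accuracy in every entry.

Let $r_E(N,\varepsilon)$ and $r_S(N,\varepsilon)$ be the least values of $\max_kr_k(\tilde{\mathsf A})$ under (E) and (S), respectively. If $s<D$, then (E) bounds the absolute row and column sums of the error by $C\varepsilon$. Hence
$$
r_S(N,C\varepsilon)\le r_E(N,\varepsilon).\tag{2}
$$

## 3. QTT ranks of integral equation operators

### 3.1 FMM-compressible matrices

We begin with the hypothesis used in the proof in [1]: a box interacts with its far field through a matrix of low numerical rank. Here the *$\varepsilon$-rank* of a matrix is the least rank of a matrix within $\varepsilon$ of it in every entry.

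**Proposition 1.** *Let $\mathsf A_{ij}$ depend only on $i-j$. Suppose that, for every cube $S$ of $\sigma^D$ grid indices, the submatrix with rows $S$ and columns $\{j:\operatorname{dist}_\infty(j,S)>\sigma\}$ has $\varepsilon$-rank at most $k_\varepsilon$. Then the unfolding at each level $0<\ell<t$ has $\varepsilon$-rank at most $2^Dk_\varepsilon+5^D$.*

*Proof.* An entry of the unfolding depends only on $nm+w$, where $m=I-J$ and $w=i'-j'$. There are at most $5^D$ distinct columns with $|m|_\infty\le2$.

Divide the other columns into $2^D$ groups by the signs of the coordinates of $m$. For each group, define an index $c$ by $c_\nu=n(M-1)$ if $m_\nu\ge0$, and $c_\nu=n-1$ otherwise. Then $c+w$ and $c-nm$ are grid indices, and the entry equals $\mathsf A_{c+w,\,c-nm}$.

The indices $c+w$ fill a cube with $\sigma=2n-1$, and $c-nm$ is at distance more than $2n$ from it. Up to repeated rows and columns, each group is thus a submatrix of a matrix of $\varepsilon$-rank at most $k_\varepsilon$. ∎

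**Remark.** The additive constant must grow exponentially with $D$, so the term $2D-1$ in [1] needs correction. The matrix with entries 1 for $|i-j|_\infty\le1$, and 0 elsewhere, has $k_\varepsilon=0$ and unfolding rank $3^D$.

### 3.2 Translation invariant kernels

Smoothness allows a stronger bound. Translation invariance makes near-field blocks cheap, so we can widen the near field and use shorter expansions outside it.

**Theorem 2.** *Let $K$ be asymptotically smooth of order $s$. The following bounds hold for every $N$.*

*(a) In every dimension,*
$$
r_E(N,\varepsilon)\le(1+C\eta)\frac{\Lambda^D}{D!}.
$$

*(b) If $D\ge2$ and, away from the origin, $K$ solves a homogeneous linear PDE of order $\mu\ge1$ with constant coefficients, then*
$$
r_E(N,\varepsilon)\le(1+C\eta)\frac{\mu}{(D-1)!}\left(\frac{D}{D-1}\Lambda\right)^{D-1}.
$$

*If $s<D$, the same bounds hold for $r_S$.*

The PDE may contain lower-order terms. The proof rests on two lemmas.

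**Lemma 3.** *For each $p\ge1$ there is a translation-invariant space $V_p$ of functions on $\mathbb R^D$ with*
$$
\dim V_p=\binom{p+D-1}{D}\ \text{ in case (a)},\qquad \dim V_p=\mu\binom{p+D-2}{D-1}\ \text{ in case (b)},
$$
*and the following property. For each $z_0\in[-1,1]^D\setminus\{0\}$ there is $v_{z_0}\in V_p$ such that, for all $R\ge C$,*
$$
|K(z)-v_{z_0}(z)|\le(C/R)^p|z|^{-s}\qquad\text{if }|z-z_0|_\infty\le|z_0|_\infty/R.
$$

*Proof.* In case (a), take the polynomials of degree less than $p$ and apply Taylor's theorem.

In case (b), rotate the coordinates so that the principal symbol is nonzero in the last coordinate direction. Condition (1) is unaffected, and the equation becomes
$$
\partial_D^\mu K=-\sum_{|\beta|\le\mu,\ \beta_D<\mu}c_\beta\,\partial^\beta K.\tag{3}
$$
Write $z=(z',z_D)$. Let $V_p$ consist of the solutions of (3) on $\mathbb R^D$ that are polynomials of degree less than $p$ in $z'$. This space is translation-invariant.

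As functions of $z_D$, the coefficients of such a polynomial solve a linear system of ODEs of order $\mu$, with constant coefficients and identity leading coefficient. Hence elements of $V_p$ are entire. They are parametrized by the derivatives $\partial^\alpha v(z_0)$ with $|\alpha'|<p$ and $\alpha_D<\mu$, which gives the stated dimension. Choose $v_{z_0}$ so that these derivatives agree with those of $K$.

Put $w=K-v_{z_0}$, $w_\alpha=\partial^\alpha w(z_0)$, $B=1+\sum|c_\beta|$ and $b=\gamma/|z_0|$. Enlarging $\gamma$, we may assume $b\ge1$. We claim that
$$
w_\alpha=0\quad\text{if }|\alpha|<p,\qquad |w_\alpha|\le C_0|z_0|^{-s}\,|\alpha|!\,b^{|\alpha|}B^{\alpha_D}\quad\text{for all }\alpha.
$$
If $\alpha_D<\mu$, then $w_\alpha=0$ for $|\alpha'|<p$ and $w_\alpha=\partial^\alpha K(z_0)$ otherwise. The claim then follows from (1). If $\alpha_D\ge\mu$, equation (3) expresses $w_\alpha$ through derivatives with smaller last index and no larger order. Induction on $\alpha_D$ proves the claim.

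Summing the Taylor series of $w$ gives
$$
|w(z)|\le C_0|z_0|^{-s}\sum_{g\ge p}\bigl(DBb\,|z-z_0|\bigr)^g\le(C/R)^p|z|^{-s}.\qquad∎
$$

**Lemma 4.** *For all $p\ge1$ and all integers $R\ge C$, there is a matrix $\tilde{\mathsf A}$ that satisfies (E) with accuracy $(C/R)^p$ and has*
$$
r_k(\tilde{\mathsf A})\le\dim V_p+4^D(2R+1)^D\qquad\text{for every }k.
$$

*Proof.* For an entry $(i,j)$, define
$$
m_\ell=\lfloor i/2^\ell\rfloor-\lfloor j/2^\ell\rfloor,\qquad 0\le\ell\le t.
$$
If $|m_\ell|_\infty\le R$ at every level, keep the entry of $\mathsf A$. Otherwise let $\ell^*$ be the largest level with $|m_{\ell^*}|_\infty>R$, and set
$$
z_0=2^{\ell^*}h\,m_{\ell^*},\qquad \tilde{\mathsf A}_{ij}=h^Dv_{z_0}(x_i-x_j).
$$
We have $|x_i-x_j-z_0|_\infty<2^{\ell^*}h<|z_0|_\infty/R$, so Lemma 3 gives the accuracy.

Fix $k$ and let $\ell=\lceil k/D\rceil$. On a level-$\ell$ block, each $m_{\ell'}$ with $\ell'\ge\ell$ is constant. Call the block *far* if one of these vectors has $|m_{\ell'}|_\infty>R$, and *near* otherwise.

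On a far block, $\ell^*$ and $z_0$ are constant. By translation invariance of $V_p$, every $k$-block inside it has the form $[v(h(i'-j'))]$ for some $v\in V_p$, where $i',j'$ are its local indices. All these $k$-blocks lie in one space of dimension at most $\dim V_p$.

On a near block $(I,J)$ we have $|I-J|_\infty\le R$. For $\ell'<\ell$,
$$
m_{\ell'}=2^{\ell-\ell'}(I-J)+\lfloor i'/2^{\ell'}\rfloor-\lfloor j'/2^{\ell'}\rfloor.
$$
The block therefore depends only on $I-J$. There are at most $(2R+1)^D$ distinct near blocks, and each contains at most $4^D$ $k$-blocks. ∎

*Proof of Theorem 2.* Let $\theta=1$ in case (a) and $\theta=(D-1)/D$ in case (b). Apply Lemma 4 with
$$
R=\left\lceil\frac{L^\theta}{\log^2L}\right\rceil,\qquad p=\left\lceil\frac{L}{\log(R/C)}\right\rceil=(1+O(\eta))\frac\Lambda\theta.
$$
Then $(C/R)^p\le\varepsilon$. The dimension of $V_p$ gives the stated leading term, which has order $\Lambda^{\theta D}$. The near blocks add only $O(R^D)=O(\Lambda^{\theta D}/\log L)$. The statement for $r_S$ follows from (2). ∎

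### 3.3 Non-translation invariant kernels

We now let $K(x,y)=F(y,x-y)$, and assume that there are constants $c_0,C_0>0$ and $s\ge0$ with the following property.

**(H)** For each real $z_0\in[-1,1]^D\setminus\{0\}$, the function $F$ extends holomorphically to the complex region $\operatorname{dist}(y,\Omega)<c_0$, $|z-z_0|<c_0|z_0|$, and satisfies $|F|\le C_0|z_0|^{-s}$ there.

**Theorem 5.** *Under (H), for every $N$,*
$$
r_E(N,\varepsilon)\le(1+C\eta)\frac{\Lambda^{2D}}{(2D)!}.
$$

*Proof.* Expand $F$ in a tensor Chebyshev series in $y$. The coefficients are holomorphic in $z$, and the coefficient of index $\alpha$ is bounded by $C\varrho^{-|\alpha|}|z_0|^{-s}$ for a fixed $\varrho>1$ [13, Theorem 8.1, in each variable].

Truncate at degree $q=\lceil CL\rceil$ in each variable. The resulting function $F_q$ satisfies $|F-F_q|\le\frac\varepsilon2|z|^{-s}$ for real arguments. It also satisfies (H), with constants independent of $q$. Put $K_q(x,y)=F_q(y,x-y)$.

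Use the partition of Lemma 4, with $K_q$ in place of $K$. On a block that is expanded at level $\ell^*$, take the Taylor polynomial of $K_q$ in $(x,y)$, of degree less than $p$, at the first corner of the block. Cauchy's estimates bound the error by $(C/R)^p|x-y|^{-s}$.

At any cut, the $k$-blocks inside far blocks are polynomials of degree less than $p$ in $2D$ local coordinates. They span at most $\binom{p+2D-1}{2D}$ dimensions.

Now consider the near blocks $(J+m,J)$ with $m$ fixed. Changing $J$ translates both arguments, and all expansion points, by the same vector. This changes only the first argument of $F_q$. Each entry is therefore a polynomial in $J$ of degree at most $q$ in each coordinate, and these blocks span at most $(q+1)^D$ dimensions. Hence
$$
r_k\le\binom{p+2D-1}{2D}+4^D(2R+1)^D(q+1)^D.
$$
Take $R=\lceil L/\log^3L\rceil$, and $p=(1+O(\eta))\Lambda$ with $(C/R)^p\le\varepsilon/2$. The second term is then $O(\Lambda^{2D}/\log L)$. ∎

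**Layer potentials.** Let $X$ be a real-analytic injective immersion of a neighborhood of $[-1,2]^2$ into $\mathbb R^3$. Put $Z(y,z)=X(y+z)-X(y)$ and $\mathbf n=\partial_1X\times\partial_2X$. Up to constants, the Laplace single- and double-layer kernels on $X([0,1]^2)$ are
$$
\frac{(\mathbf n(y)\cdot\mathbf n(y))^{1/2}}{(Z\cdot Z)^{1/2}},\qquad\frac{\mathbf n(y)\cdot Z}{(Z\cdot Z)^{3/2}}.
$$
For real arguments, compactness gives $|Z(y_0,z_0)|\ge c|z_0|$. In the region of (H), with $y_0\in\Omega$ nearest to $y$, we have $|Z(y,z)-Z(y_0,z_0)|\le Cc_0|z_0|$. For small $c_0$, it follows that $\operatorname{Re}(Z\cdot Z)\ge c^2|z_0|^2/2$. Moreover $\mathbf n\cdot Z=O(|z_0|^2)$, because $\mathbf n$ annihilates the linear part of $Z$.

Both kernels thus satisfy (H) with $s=1$. On every uniform parameter grid, they admit approximations with ranks at most $(1+C\eta)\Lambda^4/24$.

## 4. Sharpness of the rank bounds

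**Theorem 6.** *Let $K$ and $r_*$ be one of the following.*

*(i) The Laplace kernel, with $D\ge2$, and*
$$
r_*=\frac{2}{(D-1)!}\left(\frac{D}{D-1}\Lambda\right)^{D-1}.
$$

*(ii) The Riesz kernel $|z|^{-s}$, with $0<s<D$ and $D-s$ not an even integer, and $r_*=\Lambda^D/D!$.*

*Uniformly over grids with $1/h\ge4L^2$,*
$$
r_E(N,\varepsilon)=(1+O(\eta))\,r_*,\qquad r_S(N,\varepsilon)=(1+O(\eta))\,r_*.
$$
*Moreover, every matrix satisfying (E) has $r_k\ge(1-C/\log L)\,r_*$ for all but $O(\log L)$ values of $k$. The least storage under (E) is therefore $(4+o(1))\,r_*^2\log_2N$ as $\varepsilon\to0$ and $\log N/\log L\to\infty$.*

The upper bounds are Theorem 2. For the lower bounds, we show that the blocks of any accurate approximation determine many independent derivatives of $K$ at lattice points.

### 4.1 Reading derivatives from a block

Write $\xi_i=i/n$ for $i\in\{0,\dots,n-1\}^D$.

**Lemma 7.** *Let $q\ge1$, $n\ge2(q+1)$, $u\in[0,1]^D$ and $|\alpha|\le q$. There is a vector $\phi^{\alpha,u}$, supported where $\xi_i\in[0,\frac12)^D$ and with entries bounded by $C^q$, such that*
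$$
n^{-D}\sum_i\phi^{\alpha,u}_iQ(\xi_i)=\frac{\partial^\alpha Q(u)}{\alpha!}
$$
*for every polynomial $Q$ of degree at most $q$. In particular, $|\partial^\alpha Q(u)|/\alpha!\le C^q\max_i|Q(\xi_i)|$.*

*Proof.* By taking tensor products, it suffices to treat $D=1$. Put $b=\lfloor n/(2q+2)\rfloor\ge n/(4q+4)$.

For each offset $0\le o<b$, the nodes $\xi_{o+b\nu}$, $0\le\nu\le q$, lie in $[0,\frac12)$ and have spacing at least $1/(4q+4)$. On the complex disc $|\zeta-u|\le1$, their Lagrange polynomials $\psi_{o\nu}$ satisfy
$$
|\psi_{o\nu}(\zeta)|\le\frac{2^q(4q+4)^q}{\nu!\,(q-\nu)!}\le C^q.
$$
Cauchy's estimate gives the same bound for their Taylor coefficients at $u$.

Set $\phi_{o+b\nu}=(n/b)\,\psi_{o\nu}^{(\alpha)}(u)/\alpha!$, and set the other entries to zero. The required identity is the average of the $b$ differentiated interpolation formulas. ∎

For a polynomial $P=\sum P_\alpha z^\alpha$, define $\|P\|_*=\sum|P_\alpha|\,\alpha!$.

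**Lemma 8.** *Let $K$ be as in Theorem 6, let $p\ge1$, and let $\ell$ be a level with $n\ge4p+2$. Suppose that*
$$
\|\mathsf A_{IJ}-\tilde{\mathsf A}_{IJ}\|_2\le\delta H^{D-s}\qquad\text{whenever }|I-J|_\infty\ge2.\tag{4}
$$
*Let $u\in[0,1]^D$, and let $\mathcal M\subset\mathbb Z^D$ satisfy $|m|\ge R_1\ge C$ and $|m|_\infty<M$ for all $m\in\mathcal M$. Let $W$ be a space of polynomials of degree at most $p$, without constant term, such that*
$$
\max_{m\in\mathcal M}|P(\partial)K(m+u)|\ge\tau\|P\|_*\qquad(P\in W).
$$
*If $\tau>C^p(\delta+R_1^{-2p})$, then $r_k(\tilde{\mathsf A})\ge\dim W$ for $D(\ell-1)\le k\le D\ell$.*

*Proof.* Apply Lemma 7 with $q=2p$, and define a functional on level-$\ell$ blocks by
$$
\lambda_P(\mathsf X)=n^{-D}\sum_\alpha P_\alpha\,\alpha!\,(\phi^{\alpha,u})^T\mathsf X\,\phi^{0,0}.
$$
Each vector $\phi$ has Euclidean norm at most $C^pn^{D/2}$, so
$$
|\lambda_P(\mathsf X)|\le C^p\|P\|_*\|\mathsf X\|_2.
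$$
If $\mathsf X=n^{-D}[Q(\xi_i-\xi_j)]$ with $\deg Q\le2p$, then summing first over $j$ and then over $i$ gives $\lambda_P(\mathsf X)=P(\partial)Q(u)$.

For $m\in\mathcal M$, choose a block with $I-J=m$. By homogeneity,
$$
H^{s-D}\mathsf A_{IJ}=n^{-D}[K(m+\xi_i-\xi_j)].
$$
For the logarithmic kernel there is also a constant matrix on the right, which $\lambda_P$ annihilates.

By (1), the Taylor polynomial of degree $2p$ of $K(m+\cdot)$ at $u$ has error at most $(C/R_1)^{2p}$ on $[-1,1]^D$. Together with (4), this gives
$$
\bigl|\lambda_P(H^{s-D}\tilde{\mathsf A}_{IJ})-P(\partial)K(m+u)\bigr|\le C^p\|P\|_*(\delta+R_1^{-2p}).
$$
Thus, for every nonzero $P\in W$, the functional $\lambda_P$ is nonzero on some block of $\tilde{\mathsf A}$.

This functional reads only the entries with $\xi_i,\xi_j\in[0,\frac12)^D$. For every $k$ in the stated range, those entries lie in the first $k$-block of $\tilde{\mathsf A}_{IJ}$. Hence $P\mapsto\lambda_P$ embeds $W$ in the dual of the span of the $k$-blocks. ∎

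Condition (E) implies (4) with $\delta=\varepsilon$ at every level. Condition (S) implies it with $\delta=\varepsilon M^{D-s}$. If $1/h\ge4L^2$, there is a level with $L\le M<2L$ and $n\ge L$. Also, all but $O(\log L)$ levels have both $n\ge L$ and $M\ge L$.

To prove Theorem 6, it therefore suffices to apply Lemma 8 with
$$
n,M\ge L,\qquad\delta\le(2L)^D\varepsilon,\tag{5}
$$
and to obtain $\dim W\ge(1-C/\log L)\,r_*$.

### 4.2 Sampling on a lattice

There are about $p^{D-1}$ harmonic polynomials of degree at most $p$. To match the constant in Theorem 2(b), we must distinguish almost all of them using only slightly more than $p^{D-1}$ lattice points. The next lemma does this by choosing the shift and scale of the lattice.

**Lemma 9.** *Let $f:\mathbb R^D\to\mathbb R^{J_0}$ be bounded, measurable and compactly supported, with orthonormal components in $L^2(\mathbb R^D)$. Suppose that, for each orthogonal matrix $O$, there is an orthogonal matrix $U_O$ with $f(Ox)=U_Of(x)$.*

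*Then for every $R>0$ there are $\rho\in[R,2R]$, $u\in[0,1]^D$ and a subspace $\mathcal E\subset\mathbb C^{J_0}$ such that*
$$
\dim\mathcal E\ge J_0\bigl(1-CR^{-D}\sup|f|^2\bigr),\qquad
\rho^{-D}\sum_{m\in\mathbb Z^D}\left|c^Tf\!\left(\frac{m+u}{\rho}\right)\right|^2\ge\frac{|c|^2}{2}\quad(c\in\mathcal E).
$$
*Here $C$ depends only on $D$.*

*Proof.* Put $\Phi=ff^T$, and consider the Gram matrix
$$
G(\rho,u)=\rho^{-D}\sum_m\Phi\bigl((m+u)/\rho\bigr).
$$
It is periodic in $u$, with Fourier coefficients $\hat\Phi(\rho\omega)$, $\omega\in\mathbb Z^D$, where $\hat\Phi(\omega)=\int\Phi(x)e^{-2\pi\mathrm i\omega\cdot x}dx$. Orthonormality gives $\hat\Phi(0)=\mathsf I$.

The symmetry assumption makes the Frobenius norm of $\hat\Phi$ radial. Write $\|\hat\Phi(\omega)\|_F^2=\psi(|\omega|)$. Parseval's identity gives
$$
\int_{[0,1]^D}\|G-\mathsf I\|_F^2\,du=\sum_{\omega\ne0}\psi(\rho|\omega|).
$$
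The number of nonzero lattice points in a ball of radius $y$ about the origin is at most $(3y)^D$, for every $y>0$. Substituting $y=\rho|\omega|$ and applying Plancherel's theorem, we obtain
$$
\int_R^{2R}\sum_{\omega\ne0}\psi(\rho|\omega|)\frac{d\rho}{\rho}
\le\int_0^\infty\psi(y)\left(\frac{3y}{R}\right)^D\frac{dy}{y}
=CR^{-D}\int|f|^4\,dx.
$$
Since $\int|f|^4\le J_0\sup|f|^2$, some pair $(\rho,u)$ satisfies
$$
\|G-\mathsf I\|_F^2\le CR^{-D}J_0\sup|f|^2.
$$
At most $4\|G-\mathsf I\|_F^2$ eigenvalues of $G$ are less than $\frac12$. Let $\mathcal E$ be the span of the remaining eigenvectors. ∎

### 4.3 The Laplace kernel

Let $Y_{g\nu}$, $1\le\nu\le d_g$, be real homogeneous harmonic polynomials of degree $g$ that form an orthonormal basis of the spherical harmonics of that degree. We use the standard facts [14, Chapter IV]
$$
\sum_\nu Y_{g\nu}^2=\frac{d_g}{|S^{D-1}|}\ \text{ on }S^{D-1},\qquad d_g=\frac{2g^{D-2}}{(D-2)!}\bigl(1+O(1/g)\bigr)\quad(D\ge2).
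$$
For $g+2j\le p$, the polynomial $|z|^{2j}Y_{g\nu}$ is bounded by $C^p$ on $[0,1]^D$. Lemma 7 with $u=0$ therefore gives
$$
\bigl\|\,|z|^{2j}Y_{g\nu}\bigr\|_*\le C^p(g+2j)!.\tag{6}
$$
Finally, Hobson's formula [15] states that, for a smooth radial function $\varphi$,
$$
Y_{g\nu}(\partial)\varphi(|z|)=Y_{g\nu}(z)\left(\frac1r\frac{d}{dr}\right)^g\varphi(r)\Big|_{r=|z|}.\tag{7}
$$

*Proof of Theorem 6(i).* We have
$$
\left(\frac1r\frac d{dr}\right)^gr^{-s}=(-2)^g(s/2)_g\,r^{-s-2g},\qquad
\left(\frac1r\frac d{dr}\right)^g\log r=(-2)^{g-1}(g-1)!\,r^{-2g},
$$
where $(x)_g$ is the rising factorial. By (7), for $g\ge1$,
$$
Y_{g\nu}(\partial)K(z)=\kappa_g\,g!\,|z|^{-s-g}\,Y_{g\nu}(z/|z|),\qquad|\kappa_g|\ge C^{-g}.\tag{8}
$$

**Step 1: an orthonormal system with a small supremum.** We introduce a weight under which different degrees concentrate at different radii. Put $y=\log|x|$ and
$$
\chi(x)=|x|^{s-D/2}e^{-py^2/2}\,\mathbf 1_{\{-2\le y\le1\}}.
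$$
For $1\le g\le p$, define
$$
f_{g\nu}(x)=\beta_g\,\chi(x)\,|x|^{-s-g}\,Y_{g\nu}(x/|x|),
$$
where $\beta_g>0$ makes the $L^2$ norm equal to 1. These functions are orthonormal and have the symmetry required in Lemma 9. Their number is
$$
J_0=\frac{2p^{D-1}}{(D-1)!}\bigl(1+O(1/p)\bigr).
$$
On the support of $\chi$,
$$
f_{g\nu}(x)^2=\beta_g^2e^{g^2/p}\,e^{-p(y+g/p)^2}\,|x|^{-D}\,Y_{g\nu}(x/|x|)^2.
$$
The range of $y+g/p$ contains $[-1,1]$, so normalization gives $\beta_g^2e^{g^2/p}\le C\sqrt p$. Consequently
$$
|f(x)|^2\le C\sqrt p\;p^{D-2}\sum_{g\in\mathbb Z}e^{-(g+py)^2/p}\le Cp^{D-1}.
$$

**Step 2: sampling.** Let $R=L^{(D-1)/D}$, and take $\rho,u,\mathcal E$ from Lemma 9. For $c\in\mathcal E$, define
$$
P_c=\sum_{g,\nu}\frac{c_{g\nu}\,\beta_g\,\rho^{s+g}}{\kappa_g\,g!}\,Y_{g\nu},
$$
and let $W=\{P_c:c\in\mathcal E\}$. Then
$$
\dim W\ge J_0\bigl(1-Cp^{D-1}/R^D\bigr).\tag{9}
$$
By (6) and (8),
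$$
\|P_c\|_*\le C^pR^{p+s}|c|,\qquad c^Tf(z/\rho)=\chi(z/\rho)\,P_c(\partial)K(z).
$$
Let $\mathcal M=\{m\in\mathbb Z^D:e^{-2}\rho\le|m+u|\le e\rho\}$. This set has at most $C\rho^D$ elements, and $\chi\le C$. Lemma 9 therefore yields
$$
\max_{m\in\mathcal M}|P_c(\partial)K(m+u)|\ge C^{-1}|c|\ge\tau\|P_c\|_*,\qquad\tau=C^{-p}R^{-p-s}.
$$
For large $L$, every $m\in\mathcal M$ satisfies $|m|\ge R/10$ and $|m|_\infty<L\le M$.

**Step 3: choice of the degree.** For a sufficiently large constant $C_1$, take
$$
p=\left\lfloor\frac{L-C_1\log L}{\log R+C_1}\right\rfloor=\frac{D}{D-1}\,\Lambda\left(1+O\!\left(\frac1{\log L}\right)\right).
$$
For large $L$, condition (5) gives $n\ge4p+2$ and
$$
\frac{C^p\delta}{\tau}\le C^{2p}R^{p+s}(2L)^De^{-L}<\frac12,\qquad
\frac{C^p(R/10)^{-2p}}{\tau}\le(100C^2)^pR^{s-p}<\frac12.
$$
Lemma 8 applies with $R_1=R/10$. Since $p^{D-1}/R^D=O(1/\log L)$, inequality (9) gives
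$$
r_k(\tilde{\mathsf A})\ge\dim W\ge(1-C/\log L)\,r_*.\qquad∎
$$

### 4.4 Riesz kernels

*Proof of Theorem 6(ii).* Let $W$ be the space of all polynomials of degree at most $p$ without constant term. Every $P\in W$ has a unique expansion
$$
P=\sum_{1\le g+2j\le p}\ \sum_\nu\frac{a_{jg\nu}}{(g+2j)!}\,|z|^{2j}Y_{g\nu}.
$$
By (6), $\|P\|_*\le C^p\max|a_{jg\nu}|$.

The identity $\Delta|z|^{-s}=s(s+2-D)|z|^{-s-2}$ and formula (7) give
$$
P(\partial)K(z)=\sum a_{jg\nu}\,\kappa_{jg}\,|z|^{-s-2j-2g}\,Y_{g\nu}(z),
$$
where
$$
\kappa_{jg}=\frac{(-2)^g\,4^j\,(s/2)_{j+g}\,(s/2+1-D/2)_j}{(g+2j)!}.
$$
The assumption on $s$ ensures that no factor vanishes. Since $(j+g)!\,j!\ge2^{-p}(g+2j)!$, we have $|\kappa_{jg}|\ge C^{-p}$.

Put $n_0=4p+2$. The function
$$
S(x)=n_0^s\,|x|^{s+2p}\,(P(\partial)K)(n_0x)=\sum a_{jg\nu}\,\kappa_{jg}\,n_0^{-g-2j}\,|x|^{2(p-j-g)}\,Y_{g\nu}(x)
$$
is a polynomial of degree at most $2p$. Let $\mathcal M=\{n_0,\dots,2n_0-1\}^D$ and $T=\max_{m\in\mathcal M}|P(\partial)K(m)|$. Then $|S(m/n_0)|\le C^pT$ on $\mathcal M$.

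By Lemma 7, the Taylor coefficients of $S$ at $(1,\dots,1)$ are bounded by $C^pT$. Re-expanding at the origin gives the same bound, with a larger $C$, for each homogeneous component of $S$ on the unit sphere. Within one component the terms have distinct indices $(g,\nu)$. Orthonormality thus gives
$$
|a_{jg\nu}\kappa_{jg}|\,n_0^{-g-2j}\le C^pT.
$$
Hence $\|P\|_*\le(Cp)^pT$.

For a sufficiently large $C_1$, take
$$
p=\left\lfloor\frac{L-C_1\log L}{\log L+C_1}\right\rfloor.
$$
Under (5), Lemma 8 applies for large $L$, with $u=0$, $R_1=n_0$ and $\tau=(Cp)^{-p}$. It gives
$$
r_k(\tilde{\mathsf A})\ge\binom{p+D}{D}-1\ge(1-C/\log L)\frac{\Lambda^D}{D!}.\qquad∎
$$

In both cases, the storage statement in Theorem 6 follows by inserting the upper and lower rank bounds into $\sum_k4r_{k-1}r_k$.

## 5. Conclusions

On sufficiently fine uniform grids in Morton order, the optimal QTT ranks of the Laplace volume potential are smaller than the multipole expansion length by a factor of order $(\log L)^{D-1}$. Theorem 6 determines their leading constant. It also determines the optimal storage, under entrywise accuracy and when $\log N/\log L\to\infty$.

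Two questions remain open here. One is whether the constant in Theorem 2(b) is sharp for other fundamental solutions, such as the Helmholtz and Stokes kernels. The other is whether the bound of Theorem 5 is attained on a generic surface, and how it extends to surfaces with several patches.
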